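\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\epsilon}
\newcommand{\Ome}{\Omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lag}{\Lambda_{\rm lag}}
\newcommand{\Fre}{\Lambda_{\rm fr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On Nonoverlapping Multiplicative Schwarz Methods for Dissipative
Nonsymmetric Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
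We develop a convergence theory for two-level nonoverlapping multiplicative
and hybrid Schwarz methods with exact local solvers. It requires no smallness
of the nonsymmetric part, no maximum principle and no resolution condition on
the coarse space. We assume that the subdomain problems are dissipative, that
is, weakly coercive with constant one in interface trace seminorms. The coarse
test space is arbitrary, and the coarse trial space is generated from it by one
sweep. We prove that the coarse problem is always uniquely solvable, derive an
identity for the contraction number, and characterize when the undamped method
converges for every coarse test space. The theory applies to upwind interior
penalty discretizations of degree $p$ of symmetric convection-diffusion systems
with nonnegative effective reaction. If the coarse test space contains the
piecewise constants, the squared contraction number is at most $1-1/K$ with
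$K=O(p^2H/h+\beta H/\eps)$, for every ordering of the subdomains. Here $\eps>0$
is the diffusion coefficient and $\beta$ is the largest inflow speed from
subdomains not yet updated in the sweep. A two-dimensional example shows that
this order is sharp. In contrast, with equal coarse trial and test spaces
containing the affine functions, the spectral radius can grow like $1/\eps$.
\end{abstract}

\begin{keywords}
Multiplicative and hybrid Schwarz methods, weak coercivity, Petrov--Galerkin
coarse spaces, discontinuous Galerkin methods, convection-dominated problems.
\end{keywords}

\begin{AMS}
65N55, 65F10, 65N30
\end{AMS}

\section{Introduction}\label{sec-1}
The alternating method of Schwarz \cite{Schwarz} solves a boundary value
problem by visiting subdomains one after another, each time with the newest
available data. Its algebraic descendant, the multiplicative Schwarz method, is
well understood for symmetric positive definite (SPD) problems \cite{TW05}.
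With exact local solvers it converges for every ordering and every coarse
space. Its contraction number is given by the identity of Xu and Zikatanov
\cite{XZ02} and can be bounded by local estimates. For discontinuous Galerkin
(DG) methods with nonoverlapping subdomains, the resulting constant has order
$H/h$ \cite{FK01,AA08}, where $H$ and $h$ are the coarse and fine mesh sizes,
or $p^2H/h$ if the polynomial degree $p$ is tracked \cite{AH11}.

Much less is known without symmetry. The perturbation theory of Cai and Widlund
\cite{CW92,CW93}, and its DG version \cite{LT03}, need a coarse mesh which is
fine relative to the nonsymmetric part. The size of that part also enters the
recent results on spectral coarse spaces \cite{BDGMS} and on Hermitian
preconditioning \cite{Spillane}. Other analyses of the multiplicative method
rest on the M-matrix property \cite{BFNS01} or treat particular model problems
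\cite{ELST18}.

Feng and Lorton \cite{FL13} proposed to leave the perturbation setting
altogether. They measure errors in norms induced by weak coercivity, and they
allow different decompositions of the trial and test spaces. They give
conditional estimates of condition numbers for the additive and hybrid
operators, but no result for the multiplicative method. That method converged in
all their one-dimensional convection-dominated DG tests, although the norm of
its error operator always exceeded one. They also tested, with a negative
outcome for their additive condition number, whether the order $H/h$ survives
strong convection. Two questions remain. Does the two-level multiplicative
method converge far from the SPD case? If so, what replaces $H/h$?

We answer both questions for a class of dissipative problems which contains the
positive definite case of \cite{FL13}. The answer depends on the coarse
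\emph{trial} space.
\begin{enumerate}
\item[(a)] With equal coarse trial and test spaces of degree at least one, as in
the tests of \cite{FL13}, the multiplicative and hybrid methods can diverge.
Their spectral radii can be arbitrarily large for a scalar problem on a square
with two subdomains (Theorem \ref{thm-div}).
\item[(b)] Let the coarse trial space be generated from the coarse test space by
one sweep. If the subdomain problems are dissipative, then for every ordering
and every coarse test space the coarse problem is uniquely solvable and a weak
coercivity induced norm of the error never increases. The contraction number
satisfies a sup-inf identity, and any under-relaxation makes it less than one
(Theorem \ref{thm-id}). The undamped method converges for all coarse test spaces
exactly when the sweep is strictly dissipative (Theorem \ref{thm-iff}).
\item[(c)] For upwind DG discretizations of symmetric convection-diffusion
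systems with diffusion $\eps>0$ and nonnegative effective reaction, a piecewise
constant coarse test space gives the squared contraction number $1-1/K$ with
\begin{equation}\label{eq-intro}
K\le C\Bigl(\frac{p^2H}{h}+\frac{\beta H}{\eps}\Bigr)
\end{equation}
(Theorem \ref{thm-DG}). The speed $\beta$ counts only the inflow from subdomains
which have not yet been updated. The convection inside the subdomains, the
reaction and the number of subdomains do not enter. In particular, a sweep which
follows the flow attains the SPD order at every P\'eclet number. Both terms in
\eqref{eq-intro} are sharp (Theorem \ref{thm-sharp}).
\end{enumerate}
We also obtain convergence, without a uniform rate, for first order
time-harmonic wave systems with elementwise constant coefficients, at every
nonzero frequency and with every coarse test space.

Two earlier ideas are used. The first is the balance of incoming and outgoing
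interface energy, due to Lions \cite{Lions} and Despr\'es \cite{Despres}; see
\cite{CGJ00} for under-relaxation and \cite{Claeys} for a recent coarse space in
that setting. Gander and Hajian \cite{GH15} observed that block Jacobi
iterations for DG methods impose Robin conditions. The second idea comes from
Notay's two-grid analysis \cite{Notay10,Notay20}, in which a Galerkin correction
and an SPD smoother, such as damped Jacobi, are controlled by an approximation
constant of the symmetric part. Proposition \ref{prop-step} can be viewed as
that mechanism applied to the system preconditioned by a sweep. A different
two-grid identity, also monotone in the coarse space, is due to X.~Xu
\cite{XXu}; see also \cite{NR26}. In \cite{XXu} the coarse trial space is built
from the transposed operator so that the correction is orthogonal. Our
correction is oblique. What is new here is the treatment of exact nonsymmetric
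local solvers in any order, the coarse trial space which reduces their analysis
to a local Poincar\'e inequality, the converse theorem, and the results (a) and
(c).

The paper is arranged as follows. Section \ref{sec-2} states the problem.
Section \ref{sec-3} introduces the norms and the coarse spaces, and Section
\ref{sec-4} contains the abstract convergence theory. Section \ref{sec-5} treats
DG discretizations and gives the lower bound and the divergence example.

\section{Setting and statement of the problem}\label{sec-2}

\subsection{Discrete problem}
Let $V$ and $W$ be real spaces of the same finite dimension, and let
$a(\cdot,\cdot)$ be a bilinear form on $V\times W$. Given $f\in W'$, we seek
$u\in V$ such that
\begin{equation}\label{eq-prob}
a(u,w)=f(w)\qquad\forall w\in W.
\end{equation}
Throughout Sections \ref{sec-2}--\ref{sec-4} we make the following assumption.
\begin{itemize}
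\item[(MA)] The form $a$ is nondegenerate: $a(v,\cdot)=0$ implies $v=0$.
\end{itemize}
No global continuity or inf-sup constant will be used.

\subsection{Local solvers and sweeps}
Let $V=V_1\oplus\cdots\oplus V_J$ and $W=W_1\oplus\cdots\oplus W_J$ with
$\dim V_j=\dim W_j$. We write $v_j$ and $w_j$ for the components of $v$ and $w$,
and $a_j$ for the restriction of $a$ to $V_j\times W_j$. If $a_j$ is
nondegenerate, the exact local solver $\cP_j:V\to V_j$ is defined by
\[
a_j(\cP_jv,w)=a(v,w)\qquad\forall w\in W_j.
\]
An \emph{ordering} is any map $\pi:\{1,\dots,J\}\to\{1,\dots,S\}$. Subdomains in
the same stage $\pi(j)$ are treated in parallel, so one \emph{sweep} has the
error operator
\[
\cG:=\Bigl(\cI-\sum_{\pi(j)=S}\cP_j\Bigr)\cdots
\Bigl(\cI-\sum_{\pi(j)=1}\cP_j\Bigr).
\]

\subsection{Main objective}
Given coarse spaces $V_0\subset V$ and $W_0\subset W$, the coarse correction
$\cP_0v\in V_0$ is determined by
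\begin{equation}\label{eq-coarse}
a(\cP_0v,w_0)=a(v,w_0)\qquad\forall w_0\in W_0.
\end{equation}
The two-level error operator is
\begin{equation}\label{eq-E}
\cE:=(\cI-\cP_0)\cG.
\end{equation}
For $\pi(j)=j$ this is the multiplicative method of \cite{FL13}, with the cycle
started at the local solves. For $S=1$ it is their hybrid method with relaxation
parameter one. Our aim is to choose $V_0$, for a given $W_0$, so that $\cE$ can
be estimated by local quantities.

\section{A Schwarz framework with matched coarse spaces}\label{sec-3}
After a sweep, the residual is concentrated on those interfaces across which old
data were used. The main idea is to measure test functions only on these
interfaces, to use the weak coercivity induced norm of \cite{FL13} for this
seminorm, and to feed the coarse correction through the same interfaces. In this
section all $a_j$ are assumed to be nondegenerate.

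\subsection{Interface traces}
We describe the coupling between subdomains by a finite set $\Lambda$ of
\emph{links}. A link $\ell$ has a source $i(\ell)$, a target $j(\ell)$, a real
Hilbert space $X_\ell$ and two linear maps
\[
\gamma_\ell^+:V_{i(\ell)}\to X_\ell,\qquad \gamma_\ell^-:W_{j(\ell)}\to X_\ell,
\]
called the outgoing and the incoming trace. They act on $V$ and $W$ through the
corresponding components. We allow $i(\ell)=j(\ell)$ only if $\gamma_\ell^+=0$,
and we require
\begin{equation}\label{eq-links}
a(v,w)=\sum_{j=1}^Ja_j(v_j,w_j)
-\sum_{\ell\in\Lambda}(\gamma_\ell^+v,\gamma_\ell^-w).
\end{equation}
Every bilinear form has such representations, since its off-diagonal blocks can
be factored.

A link is \emph{fresh} if $\pi(i(\ell))<\pi(j(\ell))$ and \emph{lagged}
otherwise. The two sets are denoted by $\Fre$ and $\Lag$. Let $X$ be the
orthogonal sum of the spaces $X_\ell$ with $\ell\in\Lag$, and let
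$\gamma^\pm:=(\gamma_\ell^\pm)_{\ell\in\Lag}$. Define
\[
n(v,w):=(\gamma^+v,\gamma^-w),\qquad m(v,w):=a(v,w)+n(v,w).
\]

\begin{lemma}\label{lem-split}
The form $m$ is nondegenerate, and $m(\cG v,w)=n(v,w)$ for all $v\in V$ and
$w\in W$.
\end{lemma}

\begin{proof}
Only fresh links occur in $m$. Hence $m$ is block triangular with diagonal
blocks $a_j$. Let $v'=\cG v$, and let $\tilde v$ be the error just before stage
$\pi(j)$. Then $v_j'=v_j-\cP_j\tilde v$ and $\tilde v_j=v_j$, so that
\[
a_j(v_j',w)=\sum_{j(\ell)=j}(\gamma_\ell^+\tilde v,\gamma_\ell^-w)
\qquad\forall w\in W_j.
\]
Here $\gamma_\ell^+\tilde v$ equals $\gamma_\ell^+v'$ on fresh links and
$\gamma_\ell^+v$ on lagged links. Summation over $j$ gives the assertion.
\end{proof}

\subsection{Weak coercivity induced norms}
On $W$ we use the semi-inner product $z(\psi,w):=(\gamma^-\psi,\gamma^-w)$ and
the seminorm $|w|_z:=\|\gamma^-w\|$. Let $Y$ be the Hilbert space obtained by
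factoring out its null space, and let $\bar w\in Y$ be the class of $w$. Set
\[
\|v\|_a:=\sup_{|w|_z\le1}a(v,w),\qquad
\|v\|_m:=\sup_{|w|_z\le1}m(v,w),\qquad
\|v\|_n:=\sup_{|w|_z\le1}n(v,w).
\]
The last quantity is the norm of the orthogonal projection of $\gamma^+v$ onto
$\gamma^-W$, so it is always finite. The first two are therefore finite on the
same subspace
\[
U:=\{v\in V:\ \|v\|_a<\infty\}.
\]
Let $\cA v,\cM v,\cN v\in Y$ be the Riesz representatives of $a(v,\cdot)$,
$m(v,\cdot)$ and $n(v,\cdot)$. The first two exist for $v\in U$ and the third
for all $v\in V$. Their norms are $\|v\|_a$, $\|v\|_m$ and $\|v\|_n$, and
$\cA=\cM-\cN$ on $U$. By (MA), $\|\cdot\|_a$ is a Hilbert norm on $U$.

Define the \emph{lifting} $\cL:W\to V$ by
\begin{equation}\label{eq-lift}
m(\cL\psi,w)=z(\psi,w)\qquad\forall w\in W.
\end{equation}
Thus $\cL\psi$ is the result of one sweep for \eqref{eq-prob} with
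$f=z(\psi,\cdot)$ and zero initial guess. We have $\cL\psi\in U$ and
$\cM\cL\psi=\bar\psi$. Since $m$ is nondegenerate, $\cM:U\to Y$ is a bijection
and $U=\cL W$. Lemma \ref{lem-split} shows that
\begin{equation}\label{eq-MG}
\cG v\in U\quad\mbox{and}\quad\cM\cG v=\cN v\qquad\forall v\in V.
\end{equation}
Finally, we define the \emph{dissipation} of the sweep by
\[
D(v):=\|v\|_m^2-\|v\|_n^2\qquad\forall v\in U.
\]
Expanding $\|\cM v-\cA v\|^2$ gives
\begin{equation}\label{eq-AM}
2(\cA v,\cM v)=D(v)+\|v\|_a^2.
\end{equation}

\subsection{The two-level methods}
\begin{definition}\label{def-match}
Let $W_0$ be any subspace of $W$. Its matched coarse trial space is
$V_0:=\cL W_0$.
\end{definition}

This choice is understood from now on, except in Theorem \ref{thm-div}. Put
\[
Y_0:=\{\bar w_0:w_0\in W_0\}=\cM V_0,\qquad
U_*:=\{v\in U:\ \cA v\perp Y_0\}.
\]
By \eqref{eq-MG}, problem \eqref{eq-coarse} has to be solved only for $v\in U$.
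It then consists of $\dim Y_0=\dim V_0$ equations, because a test function with
$|w_0|_z=0$ gives $0=0$. So it is uniquely solvable if and only if
$V_0\cap U_*=\{0\}$. In that case $\cE$ maps $V$ into $U_*$, and all errors after
the first cycle lie in $U_*$. On $U_*$ we also consider the relaxed operator and
its \emph{contraction number},
\[
\cE_\omega:=(1-\omega)\cI+\omega\cE,\qquad
\|\cE_\omega\|_a:=\sup_{0\ne e\in U_*}\frac{\|\cE_\omega e\|_a}{\|e\|_a},
\qquad 0<\omega\le1.
\]

\begin{remark}\label{rem-cost}
Each basis function of $V_0$ costs one sweep. If $\psi\in W_j$, then $\cL\psi$ is
supported on the subdomains which can be reached from $j$ along fresh links. For
the hybrid method this is one subdomain, and for a multicolor ordering it is at
most $S-1$ layers of neighbors. The coarse matrix is then sparse. For a long
sequential ordering it is in general dense. Our results concern iteration
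counts, not the cost of this setup.
\end{remark}

\section{An abstract convergence theory}\label{sec-4}

\subsection{Structure assumptions}
For $v\in V_j$ and $w\in W_j$ let
\[
|v|_+^2:=\sum_{i(\ell)=j}\|\gamma_\ell^+v\|^2,\qquad
|w|_-^2:=\sum_{j(\ell)=j}\|\gamma_\ell^-w\|^2.
\]
We shall use the following assumptions.
\begin{itemize}
\item[(SA$_0$)] \emph{Local solvability.} The forms $a_1,\dots,a_J$ are
nondegenerate.
\item[(SA$_1$)] \emph{Local dissipativity.} For $j=1,\dots,J$,
\[
\sup\{a_j(v,w):\ w\in W_j,\ |w|_-\le1\}\ \ge\ |v|_+\qquad\forall v\in V_j.
\]
\item[(SA$_2$)] \emph{Local energy inequality.} $W_j=V_j$ for $j=1,\dots,J$, and
\[
s(v):=\sum_{j=1}^J\bigl(2a_j(v_j,v_j)-|v_j|_+^2-|v_j|_-^2\bigr)\ge0
\qquad\forall v\in V.
\]
\item[(SA$_3$)] \emph{Approximation.} (SA$_2$) holds, and there is $C_*\ge0$ such
that
\[
\min_{w_0\in W_0}|v-w_0|_z^2\le C_*\,s(v)\qquad\forall v\in V.
\]
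\end{itemize}

\begin{remark}
(a) Assumption (SA$_1$) is local weak coercivity with constant one, in seminorms
for which the coupling in \eqref{eq-links} has continuity constant at most one.
It involves neither the ordering nor the coarse space.

(b) Assumption (SA$_2$) is a convenient sufficient condition for (SA$_0$) and
(SA$_1$); see Lemma \ref{lem-energy}. The skew-symmetric parts of the $a_j$ do
not appear in (SA$_2$) or (SA$_3$).

(c) Unlike in \cite{FL13}, nothing is assumed about the solvability of the coarse
problem.
\end{remark}

\subsection{Energy balance of a sweep}

\begin{lemma}\label{lem-sweep}
Assume {\rm(SA$_0$)} and {\rm(SA$_1$)}. If $g\in X$ and $m(v,w)=(g,\gamma^-w)$
for all $w\in W$, then $\|\gamma^+v\|\le\|g\|$. In particular, $D\ge0$ on $U$ for
every ordering.
\end{lemma}

\begin{proof}
Extend $g$ by $g_\ell:=\gamma_\ell^+v$ for $\ell\in\Fre$. Then
$a_j(v_j,w)=\sum_{j(\ell)=j}(g_\ell,\gamma_\ell^-w)$ for $w\in W_j$, and
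(SA$_1$) gives
\[
\sum_{i(\ell)=j}\|\gamma_\ell^+v\|^2\le\sum_{j(\ell)=j}\|g_\ell\|^2.
\]
When we sum over $j$, the fresh links cancel and $\|\gamma^+v\|\le\|g\|$ remains.
For $v=\cL\psi$ we may take $g=\gamma^-\psi$, and we obtain
$\|v\|_n\le\|\gamma^+v\|\le|\psi|_z=\|v\|_m$.
\end{proof}

When $W_j=V_j$ for all $j\geq 1$, we write
\[
s_{\rm fr}(v):=\sum_{\ell\in\Fre}\|\gamma_\ell^+v-\gamma_\ell^-v\|^2 .
\]
The definitions of $s$ and $m$ and formula \eqref{eq-links} give
\begin{align}
2a(v,v)&=s(v)+s_{\rm fr}(v)+\|\gamma^+v-\gamma^-v\|^2,\label{eq-avv}\\
2m(v,v)&=s(v)+s_{\rm fr}(v)+\|\gamma^+v\|^2+\|\gamma^-v\|^2.\label{eq-mvv}
\end{align}
Under (SA$_2$) it follows that
\begin{equation}\label{eq-am}
0\le a(v,v)\le2m(v,v),\qquad|v|_z^2\le2m(v,v).
\end{equation}

\begin{lemma}\label{lem-energy}
Assumption {\rm(SA$_2$)} implies {\rm(SA$_0$)} and {\rm(SA$_1$)}. Moreover, for
$\psi\in W$ and $v=\cL\psi$,
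\begin{equation}\label{eq-D}
|\psi-v|_z^2+s(v)+s_{\rm fr}(v)\ \le\ D(v)\ \le\ |\psi-v|_z^2+2a(v,v).
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in V_j$. If $a_j(v,\cdot)=0$, then $s(v)\ge0$ forces $|v|_+=0$. Hence
$a(v,\cdot)=0$, and $v=0$ by (MA). This proves (SA$_0$). If the supremum in
(SA$_1$) has a finite value $t$, then $a_j(v,v)\le t|v|_-$. Thus
$|v|_+^2\le2t|v|_--|v|_-^2\le t^2$, which proves (SA$_1$).

Now let $v=\cL\psi$. Inserting $m(v,v)=z(\psi,v)$ into \eqref{eq-mvv} we get
\[
|\psi|_z^2-\|\gamma^+v\|^2=|\psi-v|_z^2+s(v)+s_{\rm fr}(v).
\]
To obtain $D(v)$ we must add
$\|\gamma^+v\|^2-\|v\|_n^2=\dist(\gamma^+v,\gamma^-W)^2$. This number lies
between $0$ and $\|\gamma^+v-\gamma^-v\|^2$. So \eqref{eq-D} follows from
\eqref{eq-avv}.
\end{proof}

\subsection{An identity for the contraction number}
The coarse correction is an oblique projection and may be very large. The next
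proposition shows why this does no harm: the correction contributes equally to
the incoming and the outgoing energy.

\begin{proposition}\label{prop-step}
Assume {\rm(SA$_0$)} and $V_0\cap U_*=\{0\}$. Let $e\in U_*$ and $v:=e-\cE e$.
Then
\begin{equation}\label{eq-step}
\|e\|_a^2-\|\cE e\|_a^2=D(v),\qquad\|e\|_a=\min_{v_0\in V_0}\|v-v_0\|_m.
\end{equation}
The map $e\mapsto v$ is a bijection of $U_*$.
\end{proposition}

\begin{proof}
Let $y_0:=\cM\cP_0\cG e$. By Definition \ref{def-match}, $y_0\in Y_0$. Since
$v=e-\cG e+\cP_0\cG e$, formula \eqref{eq-MG} yields
\[
\cM v=\cA e+y_0,\qquad\cN v=\cM v-\cA v=\cA\cE e+y_0.
\]
Both $\cA e$ and $\cA\cE e$ are orthogonal to $Y_0$. Therefore
\[
\|v\|_m^2=\|e\|_a^2+\|y_0\|^2,\qquad\|v\|_n^2=\|\cE e\|_a^2+\|y_0\|^2,
\]
and $\dist(\cM v,Y_0)=\|e\|_a$. This proves \eqref{eq-step}. The second identity
in \eqref{eq-step} shows that the linear map $e\mapsto v$ of $U_*$ into itself is
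injective. Hence it is bijective.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{thm-id}
Assume {\rm(SA$_0$)}, and assume {\rm(SA$_1$)} or, more generally, $D\ge0$ on
$U$. Let $W_0\subset W$ be arbitrary and $V_0=\cL W_0$. Then the coarse problem
is uniquely solvable. For $0<\omega\le1$ we have
$\|\cE_\omega\|_a^2=1-1/K_\omega$, where
\begin{equation}\label{eq-id}
K_\omega:=\sup_{0\ne v\in U_*}\ \inf_{v_0\in V_0}\
\frac{\|v-v_0\|_m^2}{\omega D(v)+\omega(1-\omega)\|v\|_a^2}\ \in[1,\infty],
\end{equation}
and $K_\omega:=1$ if $U_*=\{0\}$. In particular, $\|\cE\|_a\le1$, and
$\|\cE_\omega\|_a<1$ for $\omega<1$. The contraction number does not increase when
$W_0$ is enlarged.
\end{theorem}

\begin{proof}
If $v\in V_0\cap U_*$, then $\cM v\in Y_0$ and $\cA v\perp Y_0$. By
\eqref{eq-AM}, $\|v\|_a=0$, so $v=0$. Thus the coarse problem is uniquely
solvable. For $e\in U_*$ and $v=e-\cE e$, Proposition \ref{prop-step} gives
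\begin{align*}
\|\cE_\omega e\|_a^2
&=(1-\omega)\|e\|_a^2+\omega\|\cE e\|_a^2-\omega(1-\omega)\|v\|_a^2\\
&=\|e\|_a^2-\omega D(v)-\omega(1-\omega)\|v\|_a^2.
\end{align*}
Divide by $\|e\|_a^2=\min_{v_0}\|v-v_0\|_m^2$ and take the supremum. As $v$ ranges
over all of $U_*$, we obtain \eqref{eq-id}. For $\omega<1$ the denominator is
positive definite, so $K_\omega<\infty$. Finally, enlarging $W_0$ enlarges $V_0$
and shrinks $U_*$, while the norms and $D$ are unchanged.
\end{proof}

The Ostrowski--Reich theorem \cite{Varga} characterizes the convergence of the
Gauss--Seidel method for symmetric matrices with positive diagonal by positive
definiteness. The following theorem plays a similar role here.

\begin{theorem}\label{thm-iff}
Assume only {\rm(SA$_0$)}, and fix the links and the ordering. The following
statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] $D(v)>0$ for all $0\ne v\in U$.
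\item[{\rm(ii)}] For every $W_0\subset W$, the matched coarse problem is uniquely
solvable and the spectral radius $\rho(\cE)$ is less than one.
\end{itemize}
If they hold, then $\|\cE\|_a<1$ for every $W_0$.
\end{theorem}

\begin{proof}
If (i) holds, then $K_1<\infty$ in Theorem \ref{thm-id}. Since $\cE V\subset U_*$,
we get $\rho(\cE)\le\|\cE\|_a<1$.

Conversely, assume (ii) and let $0\ne e\in U$. Choose
$W_0=\{w\in W:a(e,w)=0\}$. Then $Y_0$ is the orthogonal complement of $\cA e$, so
$U_*$ is spanned by $e$. Hence $\cE e=\lambda e$ with $-1<\lambda<1$. By
\eqref{eq-step},
\[
(1-\lambda)^2D(e)=(1-\lambda^2)\|e\|_a^2>0,
\]
which proves (i).
\end{proof}

\begin{remark}
The theory covers every nonsingular real H-matrix, with any block partition,
including indefinite ones. After a diagonal scaling of rows and columns, such a
matrix $(a_{kl})$ has a positive diagonal and is strictly diagonally dominant by
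both rows and columns. For each entry coupling two blocks, introduce a link with
$\gamma_\ell^+v=-\operatorname{sign}(a_{kl})|a_{kl}|^{1/2}v_l$ and
$\gamma_\ell^-w=|a_{kl}|^{1/2}w_k$, where the subscripts now denote scalar
entries. Then
$s(v)\ge\sum_k\bigl(2a_{kk}-\sum_{l\ne k}(|a_{kl}|+|a_{lk}|)\bigr)v_k^2$. By
\eqref{eq-D}, statement (i) holds for every ordering.
\end{remark}

\subsection{An estimate by local quantities}
The next theorem bounds $K_1$ by the approximation constant. It also gives an
estimate in the usual energy $\|v\|_E:=a(v,v)^{1/2}$ for arbitrary initial
errors.

\begin{theorem}\label{thm-rate}
Under {\rm(SA$_3$)} we have $K_1\le1+C_*$. Moreover, for all $v\in V$ and
$k\ge1$,
\begin{equation}\label{eq-rate}
\|\cE^kv\|_E\le4(1+C_*)\Bigl(1-\frac1{1+C_*}\Bigr)^{(k-1)/2}\|v\|_E.
\end{equation}
\end{theorem}

\begin{proof}
Let $v=\cL\psi$. By (SA$_3$), the Cauchy--Schwarz inequality and \eqref{eq-D},
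\begin{align*}
\min_{v_0\in V_0}\|v-v_0\|_m=\min_{w_0\in W_0}|\psi-w_0|_z
&\le|\psi-v|_z+\bigl(C_*s(v)\bigr)^{1/2}\\
&\le\bigl((1+C_*)D(v)\bigr)^{1/2}.
\end{align*}
Hence $K_1\le1+C_*$.

It remains to compare the norms. If $e\in U_*$, then $a(e,e)=a(e,e-w_0)$ for all
$w_0\in W_0$. So (SA$_3$) and \eqref{eq-avv} give
$\|e\|_E^2\le\|e\|_a(2C_*)^{1/2}\|e\|_E$, that is,
\begin{equation}\label{eq-c1}
\|e\|_E\le(2C_*)^{1/2}\|e\|_a.
\end{equation}
Next let $v\in V$ and $e=\cE v$. By \eqref{eq-MG}, $\cM e-\cN v\in Y_0$. Since
$\cA e\perp Y_0$, formula \eqref{eq-AM} gives
$\|e\|_a^2\le2\|e\|_a\dist(\cN v,Y_0)$. Also
$\|\cN v-\bar v\|\le\|\gamma^+v-\gamma^-v\|$. Using (SA$_3$) and \eqref{eq-avv}
again, we find
\begin{equation}\label{eq-c2}
\|\cE v\|_a\le2\|\gamma^+v-\gamma^-v\|+2\bigl(C_*s(v)\bigr)^{1/2}
\le2\bigl(2(1+C_*)\bigr)^{1/2}\|v\|_E.
\end{equation}
We apply \eqref{eq-c2} to the first cycle, Theorem \ref{thm-id} to the next $k-1$
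cycles, and \eqref{eq-c1} at the end. This yields \eqref{eq-rate}.
\end{proof}

\section{Application to DG discretizations of convection-diffusion systems}
\label{sec-5}
Let $\Ome\subset\bR^d$ be a bounded polyhedral domain and $\eps\ge0$. We consider
the system
\begin{equation}\label{eq-pde}
-\eps\Delta u+\sum_{k=1}^dB_k\p_ku+Ru=f\qquad\mbox{in }\Ome
\end{equation}
for $u:\Ome\to\bR^\nu$. The boundary conditions are homogeneous, of Dirichlet
type if $\eps>0$ and of inflow type if $\eps=0$. The matrices $B_k$ are
symmetric, $R$ is bounded, and the \emph{effective reaction} is nonnegative:
\begin{equation}\label{eq-Sigma}
\Sigma:=\frac12\Bigl(R+R^T-\sum_{k=1}^d\p_kB_k\Bigr)\ge0.
\end{equation}
In the scalar case we write $\bb=(B_1,\dots,B_d)$ and $c=R$. Then
\eqref{eq-Sigma} reads $c-\frac12\Div\bb\ge0$, which is the positive definite
case of \cite{FL13}. We do not treat $c-\frac12\Div\bb<0$.

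\subsection{Discontinuous Galerkin approximations}
Let $\cT_h$ be a conforming shape-regular simplicial mesh whose smallest element
diameter is $h$. Let $V=W$ consist of the $\bR^\nu$-valued elementwise
polynomials of degree at most $p$, where $p\ge1$. On the boundary of an element
$T$, with outer normal $n_T$, put
\[
B_T:=\sum_k(n_T)_kB_k,\qquad B_T^\pm:=\tfrac12(|B_T|\pm B_T)\ge0.
\]
We assume that the $B_k$ are Lipschitz on each element and that $B_{T'}=-B_T$ on
each face $F=T\cap T'$. On such a face, with $n=n_T$, let $[v]=v_T-v_{T'}$ and
$\{\p_nv\}=\frac12(\p_nv_T+\p_nv_{T'})$. On a boundary face we set $v_{T'}=0$ and
$\{\p_nv\}=\p_nv_T$. The upwind interior penalty form (cf.\ \cite{AM09,DE12}) is
$a:=\eps a^d+a^c$, where
\begin{align*}
a^d(v,w)&:=\sum_T\int_T\nabla v:\nabla w+\sum_F\int_F\sigma_F[v]\cdot[w]\\
&\qquad-\sum_F\int_F\bigl(\{\p_nv\}\cdot[w]+\theta[v]\cdot\{\p_nw\}\bigr),\\
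a^c(v,w)&:=\sum_T\int_T\Bigl(\sum_kB_k\p_kv+Rv\Bigr)\cdot w
+\sum_T\int_{\p T}B_T^-(v_T-v_{T'})\cdot w_T.
\end{align*}
Here $\theta\in[-1,1]$ and $\sigma_F=\eta p^2/h_F$, where $h_F$ is the smallest
diameter of an element adjacent to $F$. The scheme used in \cite{FL13} has
$\nu=1$ and $\theta=0$. By the polynomial inverse trace inequality \cite{WH03},
we can fix $\eta\ge1$ so large, in terms of $d$ and the shape regularity only,
that
\begin{equation}\label{eq-pen}
\sum_{F\subset\p T}\sigma_F^{-1}\|\p_nv_T\|_F^2\le\tfrac14\|\nabla v\|_T^2
\qquad\forall v\in V,\ T\in\cT_h.
\end{equation}

Let $\Ome_1,\dots,\Ome_J$ be any partition of $\Ome$ into unions of elements, and
let $V_j=W_j$ consist of the functions in $V$ supported in $\Ome_j$. Denote by
$\Gamma$ the set of faces between different subdomains. Each face
$F=T\cap T'\in\Gamma$ carries two links, one in each direction. With
$\tau_Tv:=\p_{n_T}v_T/(2\sigma_F)$, the link from $T'$ to $T$ has
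$X_\ell=L^2(F)^{3\nu}$ and
\begin{equation}\label{eq-traces}
\begin{aligned}
\gamma_\ell^+v&:=\bigl(\sqrt{\eps\sigma_F}\,(v_{T'}-\tau_{T'}v),\
\sqrt{\eps\sigma_F}\,\tau_{T'}v,\ (B_{T'}^+)^{1/2}v_{T'}\bigr),\\
\gamma_\ell^-w&:=\bigl(\sqrt{\eps\sigma_F}\,(w_T-\theta\tau_Tw),\
-\sqrt{\eps\sigma_F}\,\theta\tau_Tw,\ (B_T^-)^{1/2}w_T\bigr).
\end{aligned}
\end{equation}
Since $B_{T'}^+=B_T^-$, the pointwise product of these traces is
\[
\eps\sigma_F\bigl(v_{T'}\cdot w_T-\tau_{T'}v\cdot w_T
-\theta v_{T'}\cdot\tau_Tw\bigr)+B_T^-v_{T'}\cdot w_T.
\]
This is the negative of the integrand in $a$ which couples $v_{T'}$ with $w_T$.
So \eqref{eq-links} holds.

\begin{lemma}\label{lem-DG}
For all $v\in V$,
\begin{equation}\label{eq-s}
s(v)\ge\eps\sum_T\|\nabla v\|_T^2
+\sum_{F\notin\Gamma}\int_F\bigl(\eps\sigma_F|[v]|^2+|B_T|[v]\cdot[v]\bigr)
+2\int_\Ome\Sigma v\cdot v.
\end{equation}
\end{lemma}

\begin{proof}
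It suffices to consider $v\in V_j$. Elementwise integration by parts gives
\begin{equation}\label{eq-ac}
2a^c(v,v)=2\int_\Ome\Sigma v\cdot v+\sum_F\int_F|B_T|[v]\cdot[v].
\end{equation}
As $|B_T|=B_T^++B_T^-$, the terms with $F\in\Gamma$ are cancelled in $s(v)$ by the
third components of the traces.

We turn to the diffusion terms and omit the factor $\eps$. Let $F\in\Gamma$ be a
face of $T\subset\Ome_j$, and write $v=v_T$ and $\tau=\tau_Tv$. Its integrand in
$s(v)$ is
\begin{multline*}
\sigma_F\bigl(2|v|^2-2(1+\theta)\tau\cdot v-|v-\tau|^2-|\tau|^2
-|v-\theta\tau|^2-\theta^2|\tau|^2\bigr)\\
=-2(1+\theta^2)\sigma_F|\tau|^2\ \ge\ -\sigma_F^{-1}|\p_nv_T|^2.
\end{multline*}
The integrand of a face $F\notin\Gamma$ is
\[
2\sigma_F|[v]|^2-2(1+\theta)\{\p_nv\}\cdot[v]
\ \ge\ \sigma_F|[v]|^2-4\sigma_F^{-1}|\{\p_nv\}|^2.
\]
The negative terms total at most
$4\sum_T\sum_{F\subset\p T}\sigma_F^{-1}\|\p_nv_T\|_F^2$. By \eqref{eq-pen} this is
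at most half of the volume term $2\sum_T\|\nabla v\|_T^2$.
\end{proof}

With a single subdomain, \eqref{eq-s} gives the usual coercivity estimate
\begin{equation}\label{eq-coer}
2a(v,v)\ge\eps\|v\|_{1,h}^2,\qquad
\|v\|_{1,h}^2:=\sum_T\|\nabla v\|_T^2+\sum_F\sigma_F\|[v]\|_F^2.
\end{equation}

\subsection{Convergence estimates}
Let $\cT_H$ be a coarse partition of $\Ome$. Each cell $Q\in\cT_H$ is a convex
union of elements which lies in one subdomain, has diameter at most $H$, and
contains a ball of radius $\kappa H$. Below, $C$ depends only on $d$, $\eta$,
$\kappa$ and the shape regularity of $\cT_h$. Define
\[
|v|_{1,Q}^2:=\sum_{T\subset Q}\|\nabla v\|_T^2
+\sum_{F\ {\rm interior\ to}\ Q}h_F^{-1}\|[v]\|_F^2.
\]
The following inequality is of the type proved in \cite{FK01}. We include a proof
to show that its constant does not depend on $p$.

\begin{lemma}\label{lem-poinc}
For $v\in V$ and $Q\in\cT_H$ there is $\mu_Q\in\bR^\nu$ such that
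\[
\|v-\mu_Q\|_{\p Q}^2+H^{-1}\|v-\mu_Q\|_Q^2\le CH|v|_{1,Q}^2.
\]
\end{lemma}

\begin{proof}
We treat each component separately and subtract a median, so that $v$ is scalar
with median zero on $Q$. Then $\phi=v|v|$ also has median zero. Its total
variation in the interior of $Q$ satisfies
\begin{align*}
|\phi|_{BV}&\le2\sum_{T\subset Q}\int_T|v||\nabla v|
+\sum_{F\ {\rm interior\ to}\ Q}\int_F|[v]|\,(|v_T|+|v_{T'}|)\\
&\le C|v|_{1,Q}\bigl(\|v\|_Q+H|v|_{1,Q}\bigr).
\end{align*}
Here we used the trace inequality
$h_F\|v_T\|_F^2\le C(\|v\|_T^2+H^2\|\nabla v\|_T^2)$. The Poincar\'e and trace
inequalities for functions of bounded variation \cite{EG92} give
\[
\|\phi\|_{L^1(\p Q)}+H^{-1}\|\phi\|_{L^1(Q)}\le C|\phi|_{BV}.
\]
Since $|\phi|=v^2$, Young's inequality completes the proof.
\end{proof}

For a given ordering we define the \emph{lagged inflow speed}
\[
\beta:=\max\bigl\{\|B_T^-\|_{L^\infty(F)}:\ \mbox{the link from $T'$ to $T$ across
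$F$ is lagged}\bigr\},
\]
where matrices are measured in the spectral norm.

\begin{theorem}\label{thm-DG}
Assume \eqref{eq-Sigma} and \eqref{eq-pen}. Let the partition and the ordering be
arbitrary, and let $V_0=\cL W_0$.

{\rm(i)} If $a$ is nondegenerate, then all local problems are uniquely solvable
and the conclusions of Theorem {\rm\ref{thm-id}} hold for every $W_0$.

{\rm(ii)} Suppose that $\Sigma$ is positive definite almost everywhere.
Alternatively, suppose that $\eps=0$, that $B_k$ and $R$ are elementwise
constant, and that $R$ is invertible. Then $a$ is nondegenerate and
$\|\cE\|_a<1$ for every $W_0$.

{\rm(iii)} Suppose that $\eps>0$ and that $W_0$ contains the piecewise constant
functions on $\cT_H$. Then $\|\cE\|_a^2\le1-1/(1+C_*)$ and \eqref{eq-rate} hold
with
\begin{equation}\label{eq-Cstar}
C_*=C\Bigl(\frac{p^2H}{h}+\frac{\beta H}{\eps}\Bigr).
\end{equation}
\end{theorem}

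\begin{proof}
(i) Lemma \ref{lem-DG} gives (SA$_2$). Apply Lemma \ref{lem-energy}.

(ii) In the first case $s$ is positive definite. The claim follows from
\eqref{eq-avv}, \eqref{eq-D} and Theorem \ref{thm-iff}.

In the second case, suppose that $v\in V$ satisfies
\begin{equation}\label{eq-elem}
\sum_T\int_T\Bigl(\sum_kB_k\p_kv+Rv\Bigr)\cdot w=0\qquad\forall w\in V.
\end{equation}
Then $Rv=-\sum_kB_k\p_kv$ on each element, and comparison of degrees gives $v=0$.
If $a(v,\cdot)=0$, then $|B_T|[v]=0$ on all faces by \eqref{eq-ac}, so
\eqref{eq-elem} holds. Thus $a$ is nondegenerate.

Now let $v=\cL\psi$ and $D(v)=0$. By \eqref{eq-D} we have
$\gamma^-\psi=\gamma^-v$, and $\gamma_\ell^+v=\gamma_\ell^-v$ on fresh links. So
\eqref{eq-lift} becomes
\[
\sum_ja_j(v_j,w_j)=\sum_{\ell\in\Lambda}(\gamma_\ell^-v,\gamma_\ell^-w).
\]
The right-hand side cancels the terms on the left which come from faces in
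$\Gamma$. The other face terms vanish, because $s(v)=0$ and \eqref{eq-s} give
$|B_T|[v]=0$ there. Hence \eqref{eq-elem} holds and $v=0$. Theorem \ref{thm-iff}
applies.

(iii) The form $a$ is nondegenerate by \eqref{eq-coer}. Given $v\in V$, let
$w_0=\mu_Q$ on each cell $Q$. For a lagged link into $T$, \eqref{eq-traces} gives
\[
\|\gamma_\ell^-(v-w_0)\|^2\le(2\eps\sigma_F+\beta)\|(v-w_0)_T\|_F^2
+\eps\sigma_F^{-1}\|\p_nv_T\|_F^2.
\]
Every face in $\Gamma$ lies on the boundaries of coarse cells. Summing and using
Lemma \ref{lem-poinc}, \eqref{eq-pen} and $h\le H$, we get
\[
|v-w_0|_z^2\le C\Bigl(\frac{\eps p^2}{h}+\beta\Bigr)H\sum_Q|v|_{1,Q}^2.
\]
By \eqref{eq-s}, $\eps\sum_Q|v|_{1,Q}^2\le s(v)$. So (SA$_3$) holds with
\eqref{eq-Cstar}, and Theorem \ref{thm-rate} completes the proof.
\end{proof}

\begin{remark}
(a) In the scalar case, $\beta=0$ whenever the flow crosses interfaces only from
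earlier to later subdomains. An example is a grid of box subdomains in
lexicographic order, with all components of $\bb$ nonnegative. The bound is then
$O(p^2H/h)$ for all $\eps>0$. This ordering is sequential, so the caveat of
Remark \ref{rem-cost} applies.

(b) The second case of (ii) includes the first order time-harmonic acoustic and
Maxwell systems with absorbing boundary conditions and no interior damping. After
real and imaginary parts are separated, $R$ is skew-symmetric and invertible at
every nonzero frequency. We do not claim a rate uniform in the mesh or the
frequency in this case.
\end{remark}

\subsection{Sharpness of the estimate}
In the two examples below, $\Ome=(0,1)^2$, $\nu=1$ and $c=0$. A \emph{uniform
mesh} is a square grid whose squares are cut by their diagonals of positive
slope. For a continuous piecewise linear $\psi$, the field
$\curl\psi:=(\p_2\psi,-\p_1\psi)$ is divergence free and has continuous normal
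components. So it is an admissible velocity.

\begin{theorem}\label{thm-sharp}
For every integer $n_*\ge1$ there is $c_*>0$ with the following property. Divide
$\Ome$ into $J\ge4$ square subdomains of side $H$, and let $\cT_h$ be a uniform
mesh which refines the one with spacing $\delta=H/(6n_*+6)$. For every
$\beta\ge0$ there is a divergence free $\bb$ whose lagged inflow speed is $\beta$
for every ordering, and for which
\[
K_1\ge c_*\Bigl(\frac{p^2H}{h}+\frac{\beta H}{\eps}\Bigr)
\]
for all $p\ge1$, all $\eps>0$, all orderings and all $W_0$ with
$\dim W_0\le n_*J$.
\end{theorem}

\begin{proof}
There are at least $J$ interior subdomain edges. On each of them mark the
$2n_*+1$ points at distances $3\delta,6\delta,\dots,H-3\delta$ from one end. Let
$\psi_k$ be the hat functions of the mesh with spacing $\delta$ at the marked
points. Their supports are disjoint. Put $\bb:=\beta\delta\sum_k\curl\psi_k$. This
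flow crosses the two interface segments of length $\delta$ next to a marked point
with normal speed $\beta$, in opposite directions. For every ordering, at least
one of these directions is lagged.

The span of the $\psi_k$ has dimension greater than $2\dim W_0$. So it contains a
function $\psi=\sum_kt_k\psi_k\ne0$ such that, with $v=\cL\psi$,
\[
z(\psi,w_0)=0\quad\mbox{and}\quad a(v,w_0)=0\qquad\forall w_0\in W_0.
\]
Then $v\in U_*$ and $\min_{v_0\in V_0}\|v-v_0\|_m=|\psi|_z$. From
\eqref{eq-traces} and the inequality $(x-y)^2+y^2\ge x^2/2$ we obtain, with
$\sigma=\eta p^2/h$,
\begin{equation}\label{eq-low}
|\psi|_z^2\ge\Bigl(\frac{\eps\sigma}2+\beta\Bigr)\frac\delta3\sum_kt_k^2.
\end{equation}

Next we bound $D(v)$; the constants in this step are absolute. The function
$\psi$ is continuous, vanishes on $\p\Ome$ and satisfies $\bb\cdot\nabla\psi=0$.
Hence $a^c(\psi,\cdot)=0$ and $a(\psi,\psi)=\eps\|\nabla\psi\|^2$. For
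$\xi:=v-\psi$ we have
\[
m(\xi,\xi)=-\eps a^d(\psi,\xi)-(\gamma^+\psi-\gamma^-\psi,\gamma^-\xi).
\]
By \eqref{eq-pen} and \eqref{eq-avv}, and then by \eqref{eq-coer} and
\eqref{eq-am},
\[
m(\xi,\xi)\le C\sqrt\eps\,\|\nabla\psi\|
\bigl(\sqrt\eps\,\|\xi\|_{1,h}+|\xi|_z\bigr)
\le C\sqrt\eps\,\|\nabla\psi\|\,m(\xi,\xi)^{1/2}.
\]
Therefore \eqref{eq-D} and \eqref{eq-am} give
\[
D(v)\le|\xi|_z^2+4a(\xi,\xi)+4a(\psi,\psi)\le C\eps\|\nabla\psi\|^2
=4C\eps\sum_kt_k^2.
\]
The theorem follows from this estimate, \eqref{eq-low} and \eqref{eq-id}.
\end{proof}

\subsection{Equal coarse trial and test spaces}
We finally consider the customary choice $V_0=W_0$. In one case it is itself a
matched pair.

\begin{corollary}\label{cor-const}
Let $\nu=1$, $\eps>0$, $c\ge0$ and $c-\Div\bb\ge0$. Let the subdomains be the
cells of $\cT_H$, and let $V_0=W_0$ be the space of piecewise constants on them.
Then the hybrid operator $\cE=(\cI-\cP_0)(\cI-\sum_{j=1}^J\cP_j)$ satisfies
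\eqref{eq-rate} with
\[
C_*=C\Bigl(\frac{p^2H}{h}+\frac{\|\bb\|_\infty H}{\eps}
+\frac{\|c\|_\infty H^2}{\eps}\Bigr).
\]
\end{corollary}

\begin{proof}
We add links from subdomains to themselves, with $\gamma_\ell^+=0$. For each
subdomain we take $\gamma_\ell^-w=\sqrt c\,w\in L^2(\Ome_j)$. For each boundary
face we take
$\gamma_\ell^-w=(\sqrt{\eps\sigma_F}(w_T-2\theta\tau_Tw),(B_T^-)^{1/2}w_T)$. This
changes $z$ and $s$, but not $a$, $m$ or $\cG$. Let $\chi_j$ be the indicator
function of $\Ome_j$. For $w\in W_j$, both $a_j(\chi_j,w)$ and $z(\chi_j,w)$ equal
\[
\int_{\Ome_j}cw+\int_{\p\Ome_j}(\eps\sigma_F+B_T^-)w
-\frac{\eps\theta}2\int_{\p\Ome_j\setminus\p\Ome}\p_nw
-\eps\theta\int_{\p\Ome_j\cap\p\Ome}\p_nw.
\]
All links are lagged, so $\cL\chi_j=\chi_j$ and the pair is matched.

In the proof of Lemma \ref{lem-DG}, the reaction term becomes
$\int(c-\Div\bb)v^2\ge0$. The integrand of a boundary face becomes
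\[
B_T^+v^2+\eps\bigl(\sigma_Fv^2-2v\,\p_nv-\theta^2\sigma_F^{-1}(\p_nv)^2\bigr)
\ge-2\eps\sigma_F^{-1}(\p_nv)^2.
\]
Hence we still have $s(v)\ge\eps\sum_Q|v|_{1,Q}^2$. Now (SA$_3$) follows as in
Theorem \ref{thm-DG}(iii), with the volume estimate of Lemma \ref{lem-poinc} for
the reaction links.
\end{proof}

This conclusion fails once the affine functions are added to the coarse space.
The next theorem applies, in particular, to the coarse spaces of \cite{FL13}.

\begin{theorem}\label{thm-div}
Divide $\Ome=(0,1)^2$ into $J\ge2$ subdomains which are unions of grid squares of
side $H$. Let $n_0$ be given, and let $\cT_h$ be a uniform mesh which resolves
these squares and is sufficiently fine in terms of $H$ and $n_0$. Let
$V_0=W_0\subset V$ contain the affine functions and have dimension at most $n_0$.
Then there is a divergence free $\bb$ such that, with $\nu=1$ and $c=0$,
\[
\liminf_{\eps\to0}\ \eps\,\rho\bigl((\cI-\alpha\cP_0)\cG\bigr)>0
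\]
for every ordering and every fixed $\alpha>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the flow.} By symmetry we may assume that some interface contains a
vertical side of a square of side $H$. Use local coordinates in units of the fine
grid spacing, with this side on the line $x_1=0$. Let $\psi$ be the continuous
piecewise linear function which equals one at the grid points of the path
\[
(0,0)\to(3,0)\to(3,3)\to(0,3)
\]
and zero at all other grid points. For $0<t<1$, the level set $\{\psi=t\}$ is a
single closed polygon around this path. The field $\curl\psi$ is tangent to it
and crosses the interface in one direction at the heights $t-1$ and $t+2$. It
crosses in the other direction at the heights $1-t$ and $4-t$.

On a fine enough mesh there are $n_0+1$ vertical translates $\psi_k$ of $\psi$
with disjoint supports inside the union of the two adjacent squares. Choose
coefficients $t_k$, not all zero, so that $\bb=\sum_kt_k\curl\psi_k$ satisfies
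\begin{equation}\label{eq-moment}
a^c(x_2,w_0)=\int_\Ome b_2w_0=0\qquad\forall w_0\in W_0.
\end{equation}

\emph{Step 2: reduction to the interface.} We pass to matrices, with
$A=\eps A^d+A^c$ and $M$ representing $a$ and $m$. The traces are polynomials, so
we may take $X$ to be a fixed finite dimensional Euclidean space. Let $G_\pm$ be
the matrices of $\gamma^\pm$. As $\eps\to0$, they converge to matrices $G_\pm^0$
which retain only the third components in \eqref{eq-traces}. Let the columns of
$P$ be a basis of $V_0$, and put
\[
A_0:=P^TAP,\qquad\Phi:=G_+M^{-1}G_-^T.
\]
Lemma \ref{lem-sweep} gives $\|\Phi\|\le1$. The sweep has the matrix
$M^{-1}G_-^TG_+$, and $AM^{-1}G_-^T=G_-^T(I-\Phi)$. So $(\cI-\alpha\cP_0)\cG$ has
the same nonzero eigenvalues as
\[
E_\eps:=\Phi-\alpha G_+PA_0^{-1}P^TG_-^T(I-\Phi).
\]

\emph{Step 3: the limit.} A real matrix with positive semidefinite symmetric part
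has the same kernel as its transpose. It is therefore the orthogonal direct sum
of a zero block and an invertible block. We apply this to $P^TA^cP$. Let the
columns of $P_1$ be a basis of the subspace of $V_0$ which corresponds to its
kernel. By \eqref{eq-moment} this subspace contains $x_2$. The matrix
$\Theta:=P_1^TA^dP_1$ has a positive definite symmetric part, and block inversion
gives
\[
\eps PA_0^{-1}P^T\to P_1\Theta^{-1}P_1^T\qquad\mbox{as }\eps\to0.
\]
By \eqref{eq-ac}, the functions in the range of $P_1$ have no jumps where
$\bb\cdot n\ne0$. Hence $G_+^0P_1=G_-^0P_1=:G$.

Take any sequence $\eps\to0$, and pass to a subsequence along which
$\Phi\to\Phi_0$. Then $\eps E_\eps$ converges to a matrix with the same nonzero
eigenvalues as $-\alpha\Theta^{-1}\Xi$, where
\[
\Xi:=G^T(I-\Phi_0)G.
\]
Since $\|\Phi_0\|\le1$, the matrix $\Xi$ has a positive semidefinite symmetric
part. If $\Xi\ne0$, it is the orthogonal direct sum of a zero block and a
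nonempty invertible block $\Xi_1$. The corresponding diagonal block of
$\Theta^{-1}$ has a positive definite symmetric part, so its product with $\Xi_1$
is invertible. Thus $\Theta^{-1}\Xi$ has a nonzero eigenvalue. By continuity of
the spectral radius, it remains to prove that $\Xi\ne0$.

\emph{Step 4: $\Xi\ne0$.} Suppose that $\Xi=0$, and let $g:=G_-^0x_2$. Then
$(\Phi_0g,g)=\|g\|^2$, and so $\Phi_0g=g$. Let $u_\eps:=M^{-1}G_-^Tg$. We have
$m(u_\eps,u_\eps)\le\|g\|\,|u_\eps|_z$, so \eqref{eq-am} and \eqref{eq-coer} give
$\eps\|u_\eps\|_{1,h}^2\le8\|g\|^2$. Thus $\eps u_\eps\to0$ and
\[
A^cu_\eps=G_-^T(g-\Phi g)-\eps A^du_\eps\to0.
\]
The third components of $G_+u_\eps=\Phi g\to g$ show that $G_+^0u_\eps\to g$. The
linear map $u\mapsto(A^cu,G_+^0u)$ has closed range. So there is $u\in V$ with
\[
a^c(u,\cdot)=0,\qquad G_+^0u=g.
\]
By \eqref{eq-ac}, $u$ is continuous across all faces on which $\bb\cdot n\ne0$.
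The elementwise derivative $\bb\cdot\nabla u$ belongs to $V$, and testing with it
gives $\bb\cdot\nabla u=0$. Hence $u$ is constant on each polygon
$\{\psi_k=t\}$ with $t_k\ne0$ and $0<t<1$. On the other hand, $G_+^0u=g$ means
that $u=x_2$ wherever the flow crosses the interface in a lagged direction. By
Step 1, each such polygon has two of these crossings at different heights. This
contradiction completes the proof.
\end{proof}

\begin{remark}
(a) For the problem of Theorem \ref{thm-div}, suppose that $W_0$ also contains the
piecewise constants on the squares of side $H$. Then replacing $V_0=W_0$ by
$V_0=\cL W_0$ restores convergence for every $\eps>0$, by Theorem
\ref{thm-DG}(iii).

(b) The divergence is not caused by the roughness of $\bb$. Fix a small $\eps$ and
mollify the stream function. The velocities converge in $L^1(\Ome)$, and their
normal components converge in $L^1$ on every face. So the matrices converge, and
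arbitrarily large spectral radii also occur for smooth divergence free fields.

(c) The flow in Theorem \ref{thm-div} is two-dimensional and varies below the
coarse scale. The theorem is therefore consistent with the one-dimensional tests
in \cite{FL13}. We do not decide whether the choice $V_0=W_0$ always converges in
that constant coefficient setting.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AA08} {\sc P.~F. Antonietti and B.~Ayuso},
{\em Multiplicative Schwarz methods for discontinuous Galerkin approximations of
elliptic problems}, M2AN Math. Model. Numer. Anal., 42 (2008), pp.~443--469.

\bibitem{AH11} {\sc P.~F. Antonietti and P.~Houston},
{\em A class of domain decomposition preconditioners for $hp$-discontinuous
Galerkin finite element methods}, J. Sci. Comput., 46 (2011), pp.~124--149.

\bibitem{AM09} {\sc B.~Ayuso and L.~D. Marini},
{\em Discontinuous Galerkin methods for advection-diffusion-reaction problems},
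SIAM J. Numer. Anal., 47 (2009), pp.~1391--1420.

\bibitem{BFNS01} {\sc M.~Benzi, A.~Frommer, R.~Nabben, and D.~B. Szyld},
{\em Algebraic theory of multiplicative Schwarz methods}, Numer. Math., 89
(2001), pp.~605--639.

\bibitem{BDGMS} {\sc N.~Bootland, V.~Dolean, I.~G. Graham, C.~Ma, and
R.~Scheichl}, {\em Overlapping Schwarz methods with GenEO coarse spaces for
indefinite and non-self-adjoint problems}, arXiv:2110.13537.

\bibitem{CW92} {\sc X.-C. Cai and O.~B. Widlund},
{\em Domain decomposition algorithms for indefinite elliptic problems}, SIAM J.
Sci. Statist. Comput., 13 (1992), pp.~243--258.

\bibitem{CW93} {\sc X.-C. Cai and O.~B. Widlund},
{\em Multiplicative Schwarz algorithms for some nonsymmetric and indefinite
problems}, SIAM J. Numer. Anal., 30 (1993), pp.~936--952.

\bibitem{Claeys} {\sc X.~Claeys},
{\em Coarse space preconditioning for Generalized Optimized Schwarz Methods.
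Part I: continuous case}, arXiv:2608.08505.

\bibitem{CGJ00} {\sc F.~Collino, S.~Ghanemi, and P.~Joly},
{\em Domain decomposition method for harmonic wave propagation: a general
presentation}, Comput. Methods Appl. Mech. Engrg., 184 (2000), pp.~171--211.

\bibitem{Despres} {\sc B.~Despr\'es},
{\em M\'ethodes de d\'ecomposition de domaine pour les probl\`emes de propagation
d'ondes en r\'egime harmonique}, Ph.D. thesis, Universit\'e Paris IX, 1991.

\bibitem{DE12} {\sc D.~A. Di~Pietro and A.~Ern},
{\em Mathematical Aspects of Discontinuous Galerkin Methods}, Springer, 2012.

\bibitem{ELST18} {\sc C.~Echeverr\'{\i}a, J.~Liesen, D.~B. Szyld, and
P.~Tich\'y}, {\em Convergence of the multiplicative Schwarz method for singularly
perturbed convection-diffusion problems discretized on a Shishkin mesh},
Electron. Trans. Numer. Anal., 48 (2018), pp.~40--62.

\bibitem{EG92} {\sc L.~C. Evans and R.~F. Gariepy},
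{\em Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FK01} {\sc X.~Feng and O.~A. Karakashian},
{\em Two-level additive Schwarz methods for a discontinuous Galerkin
approximation of second order elliptic problems}, SIAM J. Numer. Anal., 39
(2001), pp.~1343--1365.

\bibitem{FL13} {\sc X.~Feng and C.~Lorton},
{\em On Schwarz methods for nonsymmetric and indefinite problems},
arXiv:1308.3211.

\bibitem{GH15} {\sc M.~J. Gander and S.~Hajian},
{\em Analysis of Schwarz methods for a hybridizable discontinuous Galerkin
discretization}, SIAM J. Numer. Anal., 53 (2015), pp.~573--597.

\bibitem{LT03} {\sc C.~Lasser and A.~Toselli},
{\em An overlapping domain decomposition preconditioner for a class of
discontinuous Galerkin approximations of advection-diffusion problems}, Math.
Comp., 72 (2003), pp.~1215--1238.

\bibitem{Lions} {\sc P.-L. Lions},
{\em On the Schwarz alternating method III: a variant for nonoverlapping
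subdomains}, in Third International Symposium on Domain Decomposition Methods for
Partial Differential Equations, SIAM, 1990, pp.~202--223.

\bibitem{NR26} {\sc R.~Nabben and L.~Rooch},
{\em Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid
methods}, arXiv:2604.21815.

\bibitem{Notay10} {\sc Y.~Notay},
{\em Algebraic analysis of two-grid methods: the nonsymmetric case}, Numer.
Linear Algebra Appl., 17 (2010), pp.~73--96.

\bibitem{Notay20} {\sc Y.~Notay},
{\em Analysis of two-grid methods: the nonnormal case}, Math. Comp., 89 (2020),
pp.~807--827.

\bibitem{Schwarz} {\sc H.~A. Schwarz},
{\em Ueber einen Grenz\"ubergang durch alternirendes Verfahren},
Vierteljahrsschr. Naturforsch. Ges. Z\"urich, 15 (1870), pp.~272--286.

\bibitem{Spillane} {\sc N.~Spillane},
{\em Hermitian preconditioning for a class of non-Hermitian linear systems},
arXiv:2304.03546.

\bibitem{TW05} {\sc A.~Toselli and O.~Widlund},
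{\em Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{Varga} {\sc R.~S. Varga},
{\em Matrix Iterative Analysis}, 2nd ed., Springer, 2000.

\bibitem{WH03} {\sc T.~Warburton and J.~S. Hesthaven},
{\em On the constants in $hp$-finite element trace inverse inequalities}, Comput.
Methods Appl. Mech. Engrg., 192 (2003), pp.~2765--2773.

\bibitem{XZ02} {\sc J.~Xu and L.~Zikatanov},
{\em The method of alternating projections and the method of subspace corrections
in Hilbert space}, J. Amer. Math. Soc., 15 (2002), pp.~573--597.

\bibitem{XXu} {\sc X.~Xu},
{\em Convergence analysis of two-grid methods for nonsymmetric positive definite
systems}, arXiv:2204.07918.

\end{thebibliography}
\end{document}
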